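# A Short Proof of Uniform Size Control for the Split-Sample Multiple Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marcoux, Russell, and Wan (2023) introduced a split-sample specification test for models with many conditional moment inequalities. This paper gives a short proof of their main theorem, which states that the test controls size uniformly. All sub-tests are dominated simultaneously by one member of a finite family of finite-dimensional bootstrap tests, and an average over disjoint subsamples removes the dependence of that member on the data. The proof uses a textbook maximal inequality and the finite-dimensional central limit theorem, and it needs no compactness condition. It also shows that the asymptotic size is zero when the number of subsamples diverges. An example clarifies the sense in which the entropy assumption must be uniform.

*Keywords:* Bootstrap, Moment Inequality, Sample Splitting, Specification Testing

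## 1 Introduction

A moment inequality model is refuted when every parameter value violates some inequality. Testing for this can be costly, because the test statistic is a minimum over the parameter space that is usually recomputed in each bootstrap sample. Marcoux, Russell, and Wan (2023), henceforth MRW, minimize only once. Their *split-sample multiple test* (SSMT) holds the full-sample minimizer fixed, runs a bootstrap test on each of several small subsamples, and combines the decisions. Their main result, Theorem 3.1, is that this procedure controls size uniformly, with no polynomial minorant and no differentiability.

This paper makes three contributions. First, it proves that theorem from two short lemmas, both proved here, without weak convergence of processes or almost-sure representations. Second, the same argument gives more: MRW's compactness restriction on the null distributions can be dropped, and the asymptotic size is zero under their recommended tuning. Third, it settles how their entropy assumption must be read.

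The last point affects the scope of the result. MRW assume Dudley's entropy condition "uniformly in $P$," and define the phrase in an online supplement that I have not been able to consult. I take it to mean that the entropy integral converges uniformly. If it means only that the integral is bounded, the proof still gives their theorem whenever each weight function is bounded away from zero or the weights do not depend on $P$. With no such proviso, the theorem is false under that weaker reading (Proposition 3.1).

### 1.1 Previous Literature

Bugni, Canay, and Shi (2015) study specification tests with finitely many unconditional inequalities. MRW treat a continuum of conditional inequalities by adapting the methods of Andrews and Shi (2013, 2017), who also introduced the uniformity factor $\eta$ used below. I know of no proof of the theorem other than MRW's, and I keep two of their ideas. One is that the population moments at the minimizer are at most of order $n^{-1/2}$. The other is to combine the sub-tests by Markov's inequality, an aggregation they relate to Rüschendorf (1982) and Meng (1994).

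The remaining ingredients also have precedents. Lemma B.1 is the usual equicontinuity estimate under uniform entropy (Pollard, 1982; Sheehy and Wellner, 1992; van der Vaart and Wellner, 2011). Chernozhukov, Chetverikov, and Kato (2014) analyze suprema through finite nets in place of limiting processes. Averaging over disjoint blocks is a device of Hoeffding (1963) that underlies subsampling theory (Politis and Romano, 1994; Romano and Shaikh, 2012). Blanc (2023) and Gunsilius, Van Dijcke, and Wüthrich (2026) use small subsamples to limit the effects of data-dependent selection in other problems. The contribution here is the reduction that makes these elementary tools sufficient.

### 1.2 Roadmap

Section 2 describes the procedure and the idea of the proof. Section 3 states the assumptions and results and compares the two proofs. Section 4 concludes. Appendix A proves the results of Section 3, and Appendix B proves the two lemmas.

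## 2 Overview

Let $W_i\sim P\in\mathcal P$, and let $X_i$ be a subvector of $W_i$. The null class $\mathcal P_0$ consists of those $P\in\mathcal P$ for which some $\theta\in\Theta$ satisfies

$$
E_P[m(W_i,\theta,\tau)\mid X_i]\le 0\ \text{ a.s., for all }\tau\in\mathcal T. \tag{2.1}
$$

Let $\mathcal G$ be a class of nonnegative instrument functions, with nonempty finite subsets $\mathcal G_n$. For $t=(\theta,\tau,g)$ in $\mathbb T:=\Theta\times\mathcal T\times\mathcal G$, put $m(w,t):=m(w,\theta,\tau)g(x)$, and let $\bar m_n(t)$ be its sample mean. The SSMT procedure has four steps.

**Step 1:** From the full sample, compute positive weights $\hat\varsigma_n(t)$ and a point $\hat\theta_n$ such that

$$
T_n(\hat\theta_n)\le\inf_{\theta\in\Theta}T_n(\theta)+\epsilon_n,
\qquad
T_n(\theta):=\sup_{\tau\in\mathcal T}\max_{g\in\mathcal G_n}\frac{\sqrt n\,\bar m_n(\theta,\tau,g)}{\hat\varsigma_n(\theta,\tau,g)}. \tag{2.2}
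$$

Write $\hat{\mathbb T}_n:=\{\hat\theta_n\}\times\mathcal T\times\mathcal G_n$.

**Step 2:** Draw $r_n$ disjoint subsamples of size $q_n$, choosing the indices uniformly without replacement and independently of the data and Step 1. With $\bar m^{(r)}$ the mean over subsample $r$, compute

$$
T^{(r)}:=\sup_{t\in\hat{\mathbb T}_n}\frac{\sqrt{q_n}\,\bar m^{(r)}(t)}{\hat\varsigma_n(t)}.
$$

**Step 3:** With $\bar m^{(r)\sharp}$ the mean over $q_n$ draws with replacement from subsample $r$, set

$$
T^{(r)\sharp}:=\sup_{t\in\hat{\mathbb T}_n}\frac{\sqrt{q_n}\,\big(\bar m^{(r)\sharp}(t)-\bar m^{(r)}(t)\big)}{\hat\varsigma_n(t)}.
$$

Let $\Pr^\sharp$ denote probability over these draws alone, and let $c^\sharp_p(Y):=\inf\{y:\Pr^\sharp(Y\le y)\ge p\}$ be the bootstrap $p$-quantile of $Y$.

**Step 4:** Reject when $\phi_n=1$, where

$$
I_r:=\mathbb 1\Big\{T^{(r)}>c^\sharp_{1-\alpha/\rho_n+\eta}\big(T^{(r)\sharp}\big)+\eta\Big\},
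\qquad
\phi_n:=\mathbb 1\Big\{\frac1{r_n}\sum_{r=1}^{r_n}I_r\ge\frac1{\rho_n}\Big\}.
$$

The difficulty is that $\hat\theta_n$ need not converge and is computed from data that include every subsample.

To deal with this, round each normalized moment function to one of $K$ representatives, where $K$ depends on neither $n$ nor $P$. Then $\hat\theta_n$ matters only through the set $\hat S$ of representatives that $\hat{\mathbb T}_n$ reaches. There are fewer than $2^K$ possible sets, and $\hat S$ is *the same for every subsample*. For a fixed set, the rounded sub-tests are i.i.d. and have approximately the right level. The sample has room for $\lfloor n/q_n\rfloor\to\infty$ subsamples, so the law of large numbers controls the rejection frequency for all the sets at once, and hence for $\hat S$. By symmetry, the expected frequency equals the rejection probability of a single sub-test.

## 3 Methodology

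### 3.1 Main Assumptions

For a class $\mathcal F$ with envelope $F$, define

$$
J(u,\mathcal F,F):=\int_0^u\sup_Q\sqrt{1+\log N\big(s\|F\|_{Q,2},\mathcal F,L_2(Q)\big)}\,ds.
$$

Here $N$ is the covering number, and $Q$ ranges over finitely supported probability measures with $\|F\|_{Q,2}>0$. A class of measurable functions is *pointwise measurable* if every member is the pointwise limit of a sequence from a fixed countable subclass. The following assumptions are MRW's, with their numbering.

**Assumption 3.1.** *(i) The $W_i$ are i.i.d. with law $P\in\mathcal P$. (ii) The weights $\varsigma_P(t)$ are positive. (iii) The functions $f_t:=m(\cdot,t)/\varsigma_P(t)$ satisfy $|f_t|\le M$ for a finite measurable $M$ with $\sup_{P\in\mathcal P}E_P[M(W_i)^{2+\delta}]\le C$, where $\delta>0$ and $1\le C<\infty$. (iv) The classes $\mathcal M_P:=\{f_t:t\in\mathbb T\}$ are pointwise measurable and satisfy Dudley's entropy condition uniformly in $P$:*

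$$
\bar J(u):=\sup_{P\in\mathcal P}J(u,\mathcal M_P,M)\to0\quad\text{as }u\downarrow0. \tag{3.1}
$$

**Assumption 3.2.** *$\sup_{t\in\mathbb T}|\varsigma_P(t)/\hat\varsigma_n(t)-1|\to0$ in probability, uniformly in $P\in\mathcal P$.*

**Assumption 3.3.** *Steps 1–4 are carried out with $\epsilon_n\to0$, $q_n\to\infty$, $q_n/n\to0$ and $r_nq_n\le n$. The sequence $\rho_n\ge1$ is nonincreasing, $\alpha\in(0,1/2)$, and $\eta\in(0,\alpha/\rho_1)$.*

As in MRW, the statistics of the procedure and the supremum in Assumption 3.2 are taken to be measurable. The probability $\Pr_P$ covers both the data and the randomization.

### 3.2 Size Control

**Theorem 3.1.** *Under Assumptions 3.1, 3.2 and 3.3,*

$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0}\Pr\nolimits_P(\phi_n=1)\le\alpha. \tag{3.2}
$$

MRW state (3.2) for a smaller class. Let $h_{2,P}$ be the covariance kernel of the moment functions, and let $\mathscr H_{cpt}$ be a sup-norm compact subset of $\{(h_{2,P},\varsigma_P):P\in\mathcal P\}$. Their supremum runs over $\mathcal P_0\cap\mathcal P_{cpt}$, where

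$$
\mathcal P_{cpt}:=\{P\in\mathcal P:(h_{2,P},\varsigma_P)\in\mathscr H_{cpt}\}.
$$

The next result applies, in particular, to their recommended choice $r_n=\lfloor n^{1/5}\rfloor$.

**Corollary 3.1.** *If in addition $r_n\to\infty$, the left side of (3.2) equals zero.*

**Remark 3.1.** *Critical values are exact bootstrap quantiles here, as they are in MRW's proofs. Remark B.1 covers quantiles simulated from a large number of resamples.*

### 3.3 Discussion of the Assumptions

Condition (3.1) holds whenever the entropy integrands have a common integrable bound, as they do for classes of VC type with common constants. It implies

$$
\bar J(1)<\infty, \tag{3.3}
$$

which is equivalent to the consequence of their assumption that MRW display in their equation (B.6). The following result describes what happens if only (3.3) is assumed. It plays no part in the proof of Theorem 3.1.

**Proposition 3.1.** *Suppose Assumptions 3.1, 3.2 and 3.3 hold with (3.3) in place of (3.1).*

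*(i) If $\inf_t\varsigma_P(t)>0$ for each $P$, or if $\varsigma_P$ does not depend on $P$, then (3.1) holds on every $\mathcal P_{cpt}$. Hence (3.2) holds over $\mathcal P_0\cap\mathcal P_{cpt}$.*

*(ii) Without a further condition, the asymptotic size can equal one, even when $\mathcal P=\mathcal P_0=\mathcal P_{cpt}$.*

### 3.4 Comparison with the Previous Proof

MRW's proof uses their Lemmas 3.1 and B.1–B.6, together with three supplementary lemmas. Both proofs rely on Theorem 2.14.1 of van der Vaart and Wellner (1996). They differ as follows.

| Task | MRW | This paper |
|---|---|---|
| Recentering term | Three-case analysis | One chain of inequalities, (A.3) |
| Distributional approximation | Functional and bootstrap functional central limit theorems along drifting sequences | A finite net and Lyapunov's theorem |
| Evaluation at $\hat\theta_n$ | Two almost-sure representations and comparisons of Gaussian quantiles | The variance of an average of i.i.d. indicators, (A.6) |
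| Compactness of kernels and weights | Assumed | Not needed |

The averaging argument also supplies a step that MRW leave implicit. Their Lemma B.4 takes a quantile defined for fixed $\theta$ and uses it at $\hat\theta_n$. This is legitimate if $\hat\theta_n$ is independent of the Gaussian process. In their Lemma B.3, however, that process is coupled to part of the data that determine $\hat\theta_n$. Inequality (A.6) allows for this dependence.

## 4 Conclusion

Uniform size control for the SSMT procedure reduces to the validity of a bootstrap test of finitely many means. The condition $q_n/n\to0$ does two jobs in this reduction. It makes the positive part of the recentering term negligible, and it provides enough independent subsamples that no choice of $\hat\theta_n$ can materially inflate their average rejection rate.

## A Proofs of the Main Results

### A.1 Preliminaries

Continue the sampling in Step 2 until there are $L_n:=\lfloor n/q_n\rfloor\ge r_n$ disjoint subsamples, and define $I_r$ for all of them. The extra subsamples serve only in the proof. The random split has two properties.

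**(F1)** The subsamples are independent, and each consists of $q_n$ i.i.d. draws from $P$. This holds because the indices are chosen independently of the data.

**(F2)** $I_1,\dots,I_{L_n}$ have the same expectation. Indeed, given the data and Step 1, each $I_r$ is the same function of a uniformly distributed set of $q_n$ indices.

Write $Qf:=\int f\,dQ$ and $\|v\|_{\mathcal F}:=\sup_{f\in\mathcal F}|v(f)|$. Let $\mathbb P_n$, $\mathbb P^{(r)}$ and $\mathbb P^{(r)\sharp}$ be the empirical measures of the sample, of subsample $r$ and of its resample. Set

$$
v_n:=\sqrt n(\mathbb P_n-P),\qquad
v^{(r)}:=\sqrt{q_n}(\mathbb P^{(r)}-P),\qquad
v^{(r)\sharp}:=\sqrt{q_n}(\mathbb P^{(r)\sharp}-\mathbb P^{(r)}).
$$

Apart from the law of large numbers and the portmanteau theorem, two published results are used.

**Lyapunov's theorem** (a case of van der Vaart, 1998, Proposition 2.27). *For each $n$, let $Y_{n1},\dots,Y_{nq_n}$ be i.i.d. in $\mathbb R^d$. If $\operatorname{Var}(Y_{n1})\to\Sigma$ and $q_n^{-\delta/2}E\|Y_{n1}\|^{2+\delta}\to0$, then $q_n^{-1/2}\sum_i(Y_{ni}-EY_{ni})\rightsquigarrow N(0,\Sigma)$. The matrix $\Sigma$ may be singular.*

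**Maximal inequality** (van der Vaart and Wellner, 1996, Theorem 2.14.1; 2011, equation (2.1)). *Let $\mathcal F$ be pointwise measurable with envelope $F\in L_2(Q)$. Let $\hat Q$ be the empirical measure of $q$ i.i.d. draws from $Q$, and put $\hat\sigma:=\sup_{f\in\mathcal F}\|f\|_{\hat Q,2}$. For a universal constant $A$,*

$$
E\|\sqrt q(\hat Q-Q)\|_{\mathcal F}\le A\,E\Big[J\big(\hat\sigma/\|F\|_{\hat Q,2},\mathcal F,F\big)\,\|F\|_{\hat Q,2}\Big].
$$

The integrand of $J$ is nonincreasing, so $J(y,\mathcal F,F)\le(1+y/u)J(u,\mathcal F,F)$ for all $y\ge0$ and $u>0$. Put $(Q_0,Q_1,Q_2):=(P,\mathbb P^{(1)},\mathbb P^{(1)\sharp})$. Each of $Q_1$ and $Q_2$ is the empirical measure of $q_n$ draws from its predecessor. The maximal inequality, applied conditionally when $j=2$, and Jensen's inequality give

$$
E\|\sqrt{q_n}(Q_j-Q_{j-1})\|_{\mathcal F}\le A\,J(u,\mathcal F,F)\Big\{\|F\|_{P,2}+\frac1u\Big(E\sup_{f\in\mathcal F}Q_jf^2\Big)^{1/2}\Big\},\qquad j=1,2. \tag{A.1}
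$$

At $u=1$ the expression in braces is at most $2\|F\|_{P,2}$. The same bound holds for the full sample, so for all $n$ and $P$,

$$
E\|v_n\|_{\mathcal M_P},\quad E\|v^{(1)}\|_{\mathcal M_P},\quad E\|v^{(1)\sharp}\|_{\mathcal M_P}\ \le\ D:=2AC\bar J(1). \tag{A.2}
$$

### A.2 Proofs

**Proof of Theorem 3.1.** It is enough to bound the rejection probability along an arbitrary sequence $P=P_n\in\mathcal P_0$. Let $\rho:=\lim\rho_n$ and $\beta:=\alpha/\rho$, so that $\eta<\alpha/\rho_n\le\beta<1$.

Fix $\kappa\in(0,1)$, and take $K$, $f^1,\dots,f^K$ and $\mathcal D_P$ from Lemma B.1. For each $t\in\mathbb T$ choose $k(t)$ with $f_t-f^{k(t)}\in\mathcal D_P$. Write $\lambda(t):=\varsigma_P(t)/\hat\varsigma_n(t)$. By Assumption 3.2, (A.2) and $q_n/n\to0$, the event

$$
\Omega_n:=\Big\{\sup_t|\lambda(t)-1|\le\kappa,\quad \sqrt{q_n/n}\,\big(4\|v_n\|_{\mathcal M_P}+\epsilon_n\big)\le\kappa\Big\}
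$$

has probability tending to one.

*Part 1: The recentering term.* On $\Omega_n$ we have $0<\lambda\le2$, so $\sqrt n\,\bar m_n(t)/\hat\varsigma_n(t)$ and $\sqrt n\,\lambda(t)Pf_t$ differ by at most $2\|v_n\|_{\mathcal M_P}$. Let $\theta_P$ satisfy (2.1). Then $Pf_{(\theta_P,\tau,g)}\le0$ for all $\tau$ and $g$. Hence, for $t\in\hat{\mathbb T}_n$,

$$
\sqrt n\,\lambda(t)Pf_t\le T_n(\hat\theta_n)+2\|v_n\|_{\mathcal M_P}\le T_n(\theta_P)+\epsilon_n+2\|v_n\|_{\mathcal M_P}\le4\|v_n\|_{\mathcal M_P}+\epsilon_n. \tag{A.3}
$$

Thus, on $\Omega_n$, $\sqrt{q_n}\,\lambda(t)Pf_t\le\kappa$ for all $t\in\hat{\mathbb T}_n$.

*Part 2: Domination by finitely many tests.* Define the remainders

$$
R_r:=\|v^{(r)}\|_{\mathcal D_P}+\kappa\|v^{(r)}\|_{\mathcal M_P}+\kappa,
\qquad
R_r^\sharp:=\|v^{(r)\sharp}\|_{\mathcal D_P}+\kappa\|v^{(r)\sharp}\|_{\mathcal M_P}.
$$

For each nonempty $S\subset\{1,\dots,K\}$, define the test

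$$
\psi_{r,S}:=\mathbb 1\Big\{\max_{k\in S}v^{(r)}(f^k)+R_r>c^\sharp_{1-\beta+\eta}\Big(\max_{k\in S}v^{(r)\sharp}(f^k)-R_r^\sharp\Big)+\eta\Big\}.
$$

This is a function of subsample $r$ alone. By (F1), $\psi_{1,S},\dots,\psi_{L_n,S}$ are i.i.d. Call their mean $p_{n,S}$. Lemma B.1 and (A.2) give $\limsup_nE[R_1+R_1^\sharp]\le2(D+1)\kappa$. The number of sets $S$ is fixed, so Lemma B.2 yields

$$
\limsup_n\max_Sp_{n,S}\le\beta+D'\kappa,\qquad D':=8(D+1)/\eta^2. \tag{A.4}
$$

Now let $\hat S:=\{k(t):t\in\hat{\mathbb T}_n\}$. By definition,

$$
T^{(r)}=\sup_{t\in\hat{\mathbb T}_n}\lambda(t)\big\{v^{(r)}(f_t)+\sqrt{q_n}\,Pf_t\big\},
\qquad
T^{(r)\sharp}=\sup_{t\in\hat{\mathbb T}_n}\lambda(t)\,v^{(r)\sharp}(f_t).
$$

Apply Part 1, replace $\lambda(t)$ by $1$, and replace $f_t$ by $f^{k(t)}$. On $\Omega_n$ this gives, for every $r$ and every resample,

$$
T^{(r)}\le\max_{k\in\hat S}v^{(r)}(f^k)+R_r,
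\qquad
T^{(r)\sharp}\ge\max_{k\in\hat S}v^{(r)\sharp}(f^k)-R_r^\sharp.
$$

Neither $\Omega_n$ nor $\hat S$ depends on the resamples. The quantile $c_p^\sharp(Y)$ is nondecreasing in both $p$ and $Y$, and $\alpha/\rho_n\le\beta$. Therefore

$$
I_r\le\psi_{r,\hat S}\quad\text{for all }r\le L_n,\text{ on }\Omega_n. \tag{A.5}
$$

*Part 3: Averaging.* The set $\hat S$ does not depend on $r$. So for any $L\le L_n$, (A.5) implies that on $\Omega_n$

$$
\frac1L\sum_{r=1}^LI_r\le\max_Sp_{n,S}+\Delta_L,
\qquad
\Delta_L:=\sum_S\Big|\frac1L\sum_{r=1}^L\psi_{r,S}-p_{n,S}\Big|. \tag{A.6}
$$

An average of $L$ i.i.d. indicators has variance at most $1/L$, so $E\Delta_L\le2^K/\sqrt L$. Use Markov's inequality, then (F2), then (A.6) with $L=L_n$:

$$
\begin{aligned}
\Pr\nolimits_P(\phi_n=1)
&\le\rho_n\,E\Big[\frac1{r_n}\sum_{r=1}^{r_n}I_r\Big]
=\rho_n\,E\Big[\frac1{L_n}\sum_{r=1}^{L_n}I_r\Big]\\
&\le\rho_n\Big(\max_Sp_{n,S}+\frac{2^K}{\sqrt{L_n}}+\Pr\nolimits_P(\Omega_n^c)\Big).
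\end{aligned}
$$

Since $L_n\to\infty$, (A.4) bounds the limit superior by $\alpha+\rho D'\kappa$. Let $\kappa\downarrow0$. ∎

**Proof of Corollary 3.1.** In the preceding proof, choose $\kappa$ with $\beta+D'\kappa<1/\rho$, and take $L=r_n$ in (A.6). Then $\Delta_{r_n}\to0$ in probability and $1/\rho_n\to1/\rho$. By (A.4), $r_n^{-1}\sum_{r\le r_n}I_r<1/\rho_n$ with probability tending to one. ∎

**Proof of Proposition 3.1.** (i) If the weights do not depend on $P$, there is only one entropy integral and the claim is immediate.

In the other case, compactness gives $P_1,\dots,P_l$ such that each $P\in\mathcal P_{cpt}$ satisfies $\sup_t|\varsigma_P(t)-\varsigma_{P_i}(t)|<\frac12\inf_t\varsigma_{P_i}(t)$ for some $i$. Then $\mathcal M_P\subset\{af:0\le a\le2,\ f\in\mathcal M_{P_i}\}$. Rounding $a$ to a grid of mesh $s$ shows that

$$
N\big(3s\|M\|_{Q,2},\mathcal M_P,L_2(Q)\big)\le(1+2/s)\max_{i\le l}N\big(s\|M\|_{Q,2},\mathcal M_{P_i},L_2(Q)\big).
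$$

The entropy integrands thus have a common integrable bound, which gives (3.1) on $\mathcal P_{cpt}$. Apply Theorem 3.1 with $\mathcal P_{cpt}$ in place of $\mathcal P$.

(ii) Let $W=(U,X)$ and $\mathcal P=\{\Pi_0,\Pi_1,\dots\}$. Under $\Pi_j$, $U$ is uniform on $[0,1)$ and $X=j$. Let $\Theta$ be a singleton and $\mathcal G=\{1\}$. Let $\mathcal T$ enumerate the pairs $(k,V)$, where $k\ge1$ and $V$ is a union of cells in the partition of $[0,1)$ into $2k$ equal intervals. With $|V|$ the length of $V$, set

$$
m(w,(k,V)):=\frac{\mathbb 1\{x=k\}\big(\mathbb 1\{u\in V\}-|V|\big)}{k^2},
\qquad
\varsigma_{\Pi_j}(k,V):=\begin{cases}k^{-3/2},&k=j,\\ k^{-1},&k\ne j.\end{cases}
$$

Every $\Pi_j$ satisfies the null, and $\hat\varsigma_n:=\varsigma_{\Pi_{X_1}}$ satisfies Assumption 3.2. For $j\ge1$, the weights and covariance kernel of $\Pi_j$ (normalized or not) are within $1/j$ of those of $\Pi_0$. We may therefore take $\mathcal P_{cpt}=\mathcal P$.

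The class $\mathcal M_{\Pi_j}$ is countable, with envelope $M=1$. Its $4^k$ functions with index $k$ are bounded by $k^{-1}$ if $k\ne j$, and by $j^{-1/2}$ if $k=j$. Cover the class at radius $s$ by zero and the functions whose sup norm exceeds $s$. On $(0,1]$, the entropy integrand is then at most a constant times $s^{-1/2}+\sqrt j\,\mathbb 1\{s\sqrt j<1\}$. This proves (3.3).

Take $r_n=\rho_n=1$, $\eta<\min(\alpha,0.1)$ and $P=\Pi_{q_n}$. Only $k=q_n$ contributes to the statistics. Choosing $V$ to be the union of the cells occupied by the subsample gives $T^{(1)}\ge1-|V|\ge1/2$. If observation $i$ of the subsample is resampled $N_i$ times, then

$$
T^{(1)\sharp}\le\frac1{q_n}\sum_i(N_i-1)_+=\frac1{q_n}\#\{i:N_i=0\}.
$$

The law of the right side does not depend on the data. Its mean is at most $1/e$, and its variance is at most $1/q_n$ because the events $\{N_i=0\}$ are negatively correlated. For large $n$ the bootstrap quantile is therefore at most $0.4$, and the test rejects with probability one. ∎

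## B Additional Results

Both lemmas assume Assumption 3.1 and $q_n\to\infty$. They concern a single i.i.d. subsample and involve neither $\hat\theta_n$ nor $\hat\varsigma_n$.

**Lemma B.1.** *For every $\kappa>0$ there is an integer $K$ with the following property. For each $P\in\mathcal P$ there are $f^1,\dots,f^K\in\mathcal M_P$ and a pointwise measurable class $\mathcal D_P$ such that $\mathcal M_P\subset\bigcup_k(f^k+\mathcal D_P)$ and*

$$
\limsup_{n\to\infty}\sup_{P\in\mathcal P}E\big[\|v^{(1)}\|_{\mathcal D_P}+\|v^{(1)\sharp}\|_{\mathcal D_P}\big]\le\kappa.
$$

**Proof of Lemma B.1.** For $\gamma\in(0,1)$, let

$$
\mathcal D_P:=\{f-f':f,f'\in\mathcal M_P,\ \|f-f'\|_{P,2}<\gamma\}.
$$

This class is pointwise measurable by dominated convergence, since the inequality is strict. It has envelope $2M$. Taking differences of the centers of a cover gives $J(u,\mathcal D_P,2M)\le\sqrt2\,\bar J(u)$.

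Consider finitely many members of $\mathcal M_P$ at mutual $L_2(P)$ distances of at least $\gamma$. By the law of large numbers, there is an empirical measure $Q$ under which their distances exceed $\gamma/2$ and $\|M\|_{Q,2}\le2C$. With $s:=\gamma/(8C)$, their number is at most

$$
N\big(s\|M\|_{Q,2},\mathcal M_P,L_2(Q)\big)\le K:=\big\lceil\exp\big(\bar J(1)^2/s^2\big)\big\rceil.
$$

A maximal such family, listed with repetitions if necessary, supplies $f^1,\dots,f^K$.

Next put $b:=q_n^{1/4}$ and $\mathcal D':=\{h^2\wedge b^2:h\in\mathcal D_P\}$. The map $y\mapsto y^2\wedge b^2$ is $2b$-Lipschitz and vanishes at zero. So $\mathcal D'$ has envelope $4bM$, and $J(1,\mathcal D',4bM)\le\sqrt2\,\bar J(1)$. Since $h^2\le(h^2\wedge b^2)+b^{-\delta}(2M)^{2+\delta}$, for $j=1,2$ we have

$$
\sup_{h\in\mathcal D_P}Q_jh^2\le\sup_{h\in\mathcal D_P}Q_{j-1}h^2+\|Q_j-Q_{j-1}\|_{\mathcal D'}+b^{-\delta}Q_j\big[(2M)^{2+\delta}\big].
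$$

The second term on the right has expectation $O(b/\sqrt{q_n})$, by (A.1) with $u=1$. The third has expectation $O(b^{-\delta})$. Both bounds are uniform in $P$. Starting from $\sup_hQ_0h^2\le\gamma^2$, we obtain $E\sup_hQ_jh^2\le\gamma^2+o(1)$ for $j=1,2$.

By (A.1) with $u=\gamma$, each of the two expectations in the lemma is now at most $\sqrt2A\bar J(\gamma)(2C+1+o(1))$. By (3.1), a small enough $\gamma$ gives the result. ∎

**Lemma B.2.** *Fix $d\ge1$ and $0<\eta<\beta<1$. Let $P=P_n\in\mathcal P$, and let $h_n=(h_{n1},\dots,h_{nd})$ be a nonrandom vector of members of $\mathcal M_{P_n}$. Put $Z_n:=\max_kv^{(1)}(h_{nk})$ and $Z_n^\sharp:=\max_kv^{(1)\sharp}(h_{nk})$. Let $Y_n\ge0$ be a function of the first subsample, and let $Y_n^\sharp\ge0$ be a function of that subsample and its resample. Then*

$$
\limsup_n\Pr\nolimits_{P_n}\Big(Z_n+Y_n>c^\sharp_{1-\beta+\eta}(Z_n^\sharp-Y_n^\sharp)+\eta\Big)\le\beta+\frac4{\eta^2}\limsup_nE[Y_n+Y_n^\sharp].
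$$

**Proof of Lemma B.2.** Pass to a subsequence along which the probability tends to its limit superior and the bounded matrices $\operatorname{Var}_{P_n}(h_n)$ converge to some $\Sigma$.

Because $M^2$ is uniformly integrable, the weak law of large numbers gives $\operatorname{Var}_{\mathbb P^{(1)}}(h_n)\to\Sigma$ in probability. Markov's inequality gives $q_n^{-\delta/2}\,\mathbb P^{(1)}M^{2+\delta}\to0$ in probability. Place all the samples on one product space, and pass to a further subsequence along which both limits hold almost surely.

Let $Z$ be the largest coordinate of a $N(0,\Sigma)$ vector. Lyapunov's theorem gives $Z_n\rightsquigarrow Z$. It also gives, almost surely, $Z_n^\sharp\rightsquigarrow Z$ under $\Pr^\sharp$.

Let $z:=\inf\{y:\Pr(Z\le y)\ge1-\beta\}$, and consider the conditions

$$
\Pr\nolimits^\sharp(Z_n^\sharp\le z-\eta/4)<1-\beta,
\qquad
\Pr\nolimits^\sharp(Y_n^\sharp>\eta/4)\le\eta,
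\qquad
Y_n\le\eta/4.
$$

Since $\Pr(Z\le z-\eta/4)<1-\beta$, the portmanteau theorem shows that the first holds with probability tending to one. By Markov's inequality, the probability that the second or third fails is at most $4\eta^{-2}E[Y_n+Y_n^\sharp]$.

When all three hold, $\Pr^\sharp(Z_n^\sharp-Y_n^\sharp\le z-\eta/2)<1-\beta+\eta$, so the quantile in the lemma is at least $z-\eta/2$. The event in the lemma then forces $Z_n\ge z+\eta/4$. By the portmanteau theorem again,

$$
\limsup_n\Pr\nolimits_{P_n}(Z_n\ge z+\eta/4)\le\Pr(Z>z)\le\beta.\qquad∎
$$

**Remark B.1.** Suppose that $\Pr^\sharp$ is replaced by the empirical distribution of $B$ resamples, drawn independently for each subsample. In the proof of Theorem 3.1, only Lemma B.2 needs checking.

If $B=B_n\to\infty$, the proof of that lemma still applies, because the probability in the first condition changes by $O_p(B_n^{-1/2})$.

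If $B\ge1/\eta$ is fixed, the two limits in that proof imply that $Z_n$ and its $B$ replicates converge jointly to i.i.d. copies of $Z$ (compare Bücher and Kojadinovic, 2019). Outside an event of probability at most $4B\eta^{-1}E[Y_n+Y_n^\sharp]$, all remainders are at most $\eta/4$. Rejection then requires $Z_n$ to exceed at least $l:=\lceil B(1-\beta+\eta)\rceil$ replicates by $\eta/2$ or more. By the portmanteau theorem and exchangeability, this has limiting probability at most $(B+1-l)/(B+1)\le\beta$. So Lemma B.2 holds with $4B/\eta$ in place of $4/\eta^2$, and Theorem 3.1 follows as before.
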